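\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gm}{\mathbin{\#}}

\title{\LARGE \bf
Resource Allocation for Epidemics on Temporal Networks:\\ A Short Proof of the Convex Feasibility Certificate
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the allocation of a limited budget against a susceptible--infected--susceptible epidemic on a given temporal network. Ogura and Harada showed that every solution of a certain convex feasibility problem yields an allocation that meets both the budget and a finite-time performance requirement. Their theorem assumes positive initial infection probabilities, costs of posynomial type, and a performance measure that is a generalized posynomial with nonnegative exponents. We give a short, self-contained proof of the whole theorem. The performance guarantee and the convexity of the performance constraint, originally proved by separate arguments, are obtained as two cases of one inequality. That inequality follows from H\"older's inequality and the fact that a continuous function on a compact interval attains its maximum. The proof does not approximate the dynamics, and it invokes no result on positive systems, monotone systems, or geometric programming.
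\end{abstract}

\section{INTRODUCTION}

Deciding where to spend limited vaccines and treatments is a basic question in the control of epidemics on networks. For the susceptible--infected--susceptible (SIS) model on a \emph{static} network, a standard approach has two steps. The infection probabilities are first bounded by the solution of a differential equation~\cite{VanMieghem2009,Simon2017}, and the bound is then optimized. Preciado et al.~\cite{Preciado2014} carried out the second step by geometric programming~\cite{Boyd2007}. For a recorded \emph{temporal} network, Ogura and Harada~\cite{Ogura2018} showed that a convex feasibility problem certifies performance over a finite time window. They bound the infection probabilities by using the positivity of exponentials of Metzler matrices. They then prove convexity by approximating the bound with posynomials.

Several related convexity results are available. Colaneri et al.~\cite{Colaneri2014} proved that the terminal cost of a class of positive systems is convex in inputs acting on the diagonal of the state matrix. Zhao et al.~\cite{Zhao2020} and Somers and Manchester~\cite{Somers2023} treated finite-horizon problems in discrete time. Zhu et al.~\cite{Zhu2022} obtained log-log convexity in continuous time, first for piecewise-constant and then for continuous matrix functions. Rantzer and Bernhardsson~\cite{Rantzer2014} showed that the trajectories of a monotone system with a convex vector field are convex in the input, and applied this to positive systems in logarithmic coordinates. Their approach is the closest to ours. It avoids series expansions, but rests on the comparison theory of nonlinear monotone systems.

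In this paper, we prove the theorem of Ogura and Harada, under its original assumptions, without either of these tools. We write the dynamics in integral form and show that any subsolution lies below the geometric mean of two solutions, provided that its parameter is the corresponding average of their parameters. Two equal parameters give the bound on the infection probabilities, and two arbitrary parameters give convexity.

Both ingredients of the argument are classical. The use of H\"older's inequality for log-convexity of positive operators goes back to Kingman~\cite{Kingman1961}; see also~\cite{Nussbaum1986,Peperko2016}. Comparing two functions at the point where their ratio is largest is the usual device in uniqueness proofs for concave and scalable maps~\cite{Krasnoselskii1964,Yates1995}. Our contribution is to observe that, in the integral form, these two steps do all the work, because the positive initial condition supplies the strictness that the second step needs.

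Section~\ref{sec:setting} recalls the model and the allocation problem, and Section~\ref{sec:main} states the theorem. The proof occupies Section~\ref{sec:proof}. Section~\ref{sec:discussion} compares it with the earlier arguments.

\subsection{Mathematical Preliminaries}

We write $\R_+$ for the set of strictly positive numbers. Inequalities between vector-valued functions are meant in every entry and at every time. For a fixed $T>0$, let $\mathcal X$ be the set of bounded measurable functions from $[0,T]$ to $\R_+^n$. We evaluate these functions at given times, so we do not identify functions that agree almost everywhere.

For $\theta\in(0,1)$ and $y,z\ge0$, we write
\begin{equation*}
y\gm z=y^\theta z^{1-\theta},
\end{equation*}
and we apply this operation entry-wise and pointwise to vectors and functions. H\"older's inequality states that
\begin{equation}\label{eq:holder}
\int (y\gm z)\,d\mu\le\Bigl(\int y\,d\mu\Bigr)\gm\Bigl(\int z\,d\mu\Bigr)
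\end{equation}
for nonnegative integrable functions on any measure space. In particular, it applies to finite sums, and to a number plus finitely many integrals (take a point mass together with finitely many intervals).

\section{PROBLEM SETTING}\label{sec:setting}

This section recalls the setting of~\cite{Ogura2018}, with the same notation.

\subsection{SIS Model over Temporal Networks}

A \emph{temporal network} assigns to each $t\in[0,T]$ an undirected graph on the nodes $v_1,\dots,v_n$. Its adjacency matrix $A(t)$ is right-continuous and is constant between finitely many switching times. Let $x_i(t)=1$ if $v_i$ is infected at time~$t$, and $x_i(t)=0$ otherwise. The \emph{SIS model} is the Markov process on $\{0,1\}^n$ in which $x_i$ jumps
\begin{equation}\label{eq:rates}
\begin{aligned}
&\text{from $1$ to $0$ at rate } \delta_i,\\
&\text{from $0$ to $1$ at rate } \beta_i\textstyle\sum_{j}A_{ij}(t)x_j(t).
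\end{aligned}
\end{equation}
Here $\beta_i>0$ is the transmission rate and $\delta_i>0$ the recovery rate of~$v_i$. We set $p_i(t)=\Pr(x_i(t)=1)$ and $p=(p_1,\dots,p_n)^\top$.

\subsection{Problem Formulation}

The rates may be chosen subject to
\begin{equation}\label{eq:box}
0<\underline\beta_i\le\beta_i\le\bar\beta_i,\qquad
0<\underline\delta_i\le\delta_i\le\bar\delta_i,
\end{equation}
at the total cost $R(\beta,\delta)=\sum_{i}(\phi_i(\beta_i)+\psi_i(\delta_i))$. The severity of the epidemic is measured by a functional $J\colon\mathcal X\to\R_+$.

\begin{problem}\label{prb}
Let a temporal network, an initial condition $p(0)\in\R_+^n$, and levels $\bar J,\bar R>0$ be fixed. Choose rates within the bounds~\eqref{eq:box} so that $J(p)\le\bar J$ and $R(\beta,\delta)\le\bar R$.
\end{problem}

\section{MAIN RESULT}\label{sec:main}

We first describe the admissible performance measures. We then give the assumption on the costs and state the theorem.

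\subsection{Posynomials with Nonnegative Exponents}

\begin{definition}[\cite{Ogura2018}]
A functional on $\mathcal X$ is a \emph{generalized finite-posynomial with nonnegative exponents} if it is obtained from positive constants and evaluations $u\mapsto u_i(t)$ by finitely many sums, products, maxima, and positive powers. A functional from $\mathcal X$ to $\R_+$ that is the pointwise limit of a sequence of these is a \emph{generalized posynomial with nonnegative exponents}.
\end{definition}

\begin{assumption}\label{asm:J}
The performance measure $J$ belongs to the latter class.
\end{assumption}

\subsection{Convex Feasibility Certificate}

A \emph{posynomial} in a variable $s>0$ is a finite sum of terms $Cs^\gamma$ with $C>0$ and $\gamma\in\R$.

\begin{assumption}\label{asm:cost}
There is $\hat\delta>\max_i\bar\delta_i$ such that, for every~$i$, we have $\phi_i=\phi_i^+-\phi_i^-$ and $\psi_i=\psi_i^+-\psi_i^-$, where
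\begin{itemize}
\item $\phi_i^+(s)$ and $\psi_i^+(\hat\delta-s)$ are posynomials in $s>0$;
\item $\phi_i^-$ and $\psi_i^-$ are nonnegative constants.
\end{itemize}
\end{assumption}

In~\cite{Ogura2018}, these decompositions are the ones into positive and negative parts, which is a special case. We write $R=R^+-R^-$, where $R^+(\beta,\delta)=\sum_i(\phi_i^+(\beta_i)+\psi_i^+(\delta_i))$ and $R^-=\sum_i(\phi_i^-+\psi_i^-)$.

To each $w=(b,\tilde d)\in\R^{2n}$ we associate the rates
\begin{equation}\label{eq:param}
\beta_i=e^{b_i},\qquad \delta_i=\hat\delta-e^{\tilde d_i},
\end{equation}
and the solution $\bar p_w$ of the linear equation
\begin{equation}\label{eq:linear}
\frac{d\bar p}{dt}=(BA(t)-D)\bar p,\qquad \bar p(0)=p(0),
\end{equation}
where $B=\operatorname{diag}(\beta)$ and $D=\operatorname{diag}(\delta)$. In~\eqref{eq:linear}, the numbers $\delta_i$ may have either sign. Lemma~\ref{lem:integral} below confirms that $\bar p_w\in\mathcal X$, so we can define
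\begin{equation*}
f(w)=\log J(\bar p_w),\qquad r^+(w)=\log R^+(\beta,\delta).
\end{equation*}
The following is Theorem~3.8 of~\cite{Ogura2018}.

\begin{theorem}\label{thm:main}
Let $p(0)\in\R_+^n$, and let Assumptions~\ref{asm:J} and~\ref{asm:cost} hold. Then $f$ and $r^+$ are convex on $\R^{2n}$, so that finding $w=(b,\tilde d)$ with
\begin{subequations}\label{eq:feas}
\begin{align}
&f(w)\le\log\bar J,\label{eq:feas1}\\
&r^+(w)\le\log(\bar R+R^-),\label{eq:feas2}\\
&\log\underline\beta_i\le b_i\le\log\bar\beta_i,\label{eq:feas3}\\
&\log(\hat\delta-\bar\delta_i)\le\tilde d_i\le\log(\hat\delta-\underline\delta_i)\label{eq:feas4}
\end{align}
\end{subequations}
for all $i$ is a convex feasibility problem. For every solution $w$ of~\eqref{eq:feas}, the rates~\eqref{eq:param} solve Problem~\ref{prb}.
\end{theorem}

\section{PROOF}\label{sec:proof}

We begin by putting the dynamics in integral form. For $w\in\R^{2n}$ and $0\le s\le t\le T$, let
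\begin{equation*}
a_i(t)=e^{-\delta_it}p_i(0)>0,\quad
k_{ij}(t,s)=\beta_ie^{-\delta_i(t-s)}A_{ij}(s)\ge0.
\end{equation*}
For continuous $u\colon[0,T]\to\R^n$, define
\begin{equation*}
(\Phi_wu)_i(t)=a_i(t)+\sum_{j}\int_0^tk_{ij}(t,s)u_j(s)\,ds.
\end{equation*}

\begin{lemma}\label{lem:integral}
The function $\bar p_w$ is continuous and positive, and $\bar p_w=\Phi_w\bar p_w$. If all $\delta_i>0$, then $p$ is continuous and positive, and $p\le\Phi_wp$.
\end{lemma}

\begin{proof}
The Kolmogorov forward equation for the rates~\eqref{eq:rates} shows that $p$ is continuous and that, except at the switching times,
\begin{equation*}
\frac{dp_i}{dt}+\delta_ip_i=\beta_i\sum_jA_{ij}(t)\Pr(x_i(t)=0,\ x_j(t)=1).
\end{equation*}
The last probability lies between $0$ and $p_j(t)$. Multiplying by $e^{\delta_it}$ and integrating therefore gives $a\le p\le\Phi_wp$. The same integration, applied to the continuous solution of~\eqref{eq:linear}, gives $\bar p_w=\Phi_w\bar p_w$. No entry of $\bar p_w$ can vanish, since at the first such time $t$ this identity would give $\bar p_w(t)\ge a(t)$.
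\end{proof}

The next proposition is the inequality from which both parts of the theorem follow.

\begin{proposition}\label{prop:key}
Let $w=\theta w'+(1-\theta)w''$, where $w',w''\in\R^{2n}$ and $\theta\in(0,1)$. If $u$ is continuous and $u\le\Phi_wu$, then
\begin{equation*}
u\le\bar p_{w'}\gm\bar p_{w''}.
\end{equation*}
\end{proposition}

\begin{proof}
Put $y=\bar p_{w'}$, $z=\bar p_{w''}$, and $g=y\gm z$. We mark the coefficients of $\Phi_{w'}$ and $\Phi_{w''}$ by primes. By~\eqref{eq:param}, $\log\beta_i$ and $-\delta_i$ are convex in~$w$, so that $a\le a'\gm a''$ and $k\le k'\gm k''$. Hence, by~\eqref{eq:holder} and Lemma~\ref{lem:integral},
\begin{equation}\label{eq:super}
\begin{aligned}
(\Phi_wg)_i
&\le a_i'\gm a_i''+\sum_j\int_0^t(k_{ij}'y_j)\gm(k_{ij}''z_j)\,ds\\
&\le(\Phi_{w'}y)_i\gm(\Phi_{w''}z)_i=g_i.
\end{aligned}
\end{equation}
Since $g$ is continuous and positive, the ratio $u_i(t)/g_i(t)$ attains a maximum $c$ over all $i$ and $t\in[0,T]$. From $u\le cg$ and $k\ge0$ we obtain
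\begin{equation}\label{eq:compare}
u\le\Phi_w(cg)=c\,\Phi_wg+(1-c)a.
\end{equation}
If $c>1$, then \eqref{eq:super} and~\eqref{eq:compare} give $u_i(t)<cg_i(t)$ for all $i$ and~$t$, although the maximum is attained. Thus $c\le1$.
\end{proof}

The inequality passes from functions to their performance.

\begin{lemma}\label{lem:J}
If $u,y,z\in\mathcal X$ and $u\le y\gm z$, then every $J$ satisfying Assumption~\ref{asm:J} obeys
\begin{equation}\label{eq:J}
J(u)\le J(y)\gm J(z).
\end{equation}
\end{lemma}

\begin{proof}
Positive constants and evaluations satisfy~\eqref{eq:J}. The inequality is preserved by products and positive powers because $\gm$ commutes with them, by maxima because $\gm$ is nondecreasing in each argument, by sums because of~\eqref{eq:holder}, and by pointwise limits because $\gm$ is continuous.
\end{proof}

It remains to substitute for $u$.

\emph{Proof of Theorem~\ref{thm:main}:}
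Let $w=\theta w'+(1-\theta)w''$ with $\theta\in(0,1)$. By Lemma~\ref{lem:integral}, we may take $u=\bar p_w$ in Proposition~\ref{prop:key} and Lemma~\ref{lem:J}. This gives $J(\bar p_w)\le J(\bar p_{w'})\gm J(\bar p_{w''})$, so $f$ is convex. By Assumption~\ref{asm:cost}, $R^+$ is a finite sum of exponentials of affine functions of~$w$. Each such term $h$ satisfies $h(w)=h(w')\gm h(w'')$, so $r^+$ is convex by~\eqref{eq:holder}.

Now let $w$ solve~\eqref{eq:feas}. Constraints~\eqref{eq:feas3} and~\eqref{eq:feas4} restate~\eqref{eq:box}, and~\eqref{eq:feas2} restates $R(\beta,\delta)\le\bar R$. In particular all $\delta_i>0$, so we may take $u=p$ and $w'=w''=w$ in Proposition~\ref{prop:key} and Lemma~\ref{lem:J}. With~\eqref{eq:feas1}, this gives $J(p)\le J(\bar p_w)\le\bar J$. \hfill$\blacksquare$

\section{DISCUSSION}\label{sec:discussion}

We record here which steps of the earlier arguments have become unnecessary. Nothing in this section is used in the proof.

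In~\cite{Ogura2018}, the bound $p\le\bar p_w$ is proved by induction over the switching intervals, using the positivity of exponentials of Metzler matrices. Convexity requires a second argument, independent of the first. The solution is written as a product of matrix exponentials, and the exponentials are shifted and truncated to posynomials. These are substituted into the approximants of~$J$, the composition rule and the log-log convexity of generalized posynomials are quoted from~\cite{Boyd2007}, and two nested limits are taken. Proposition~\ref{prop:key} and Lemma~\ref{lem:J} replace both arguments. The only approximating sequence that remains is the one in Assumption~\ref{asm:J}.

To use~\cite{Rantzer2014} instead, one would prove that the solution of~\eqref{eq:linear} is positive and pass to $\xi_i=\log\bar p_i$, which satisfies
\begin{equation*}
\frac{d\xi_i}{dt}=\sum_jA_{ij}(t)e^{b_i+\xi_j-\xi_i}+e^{\tilde d_i}-\hat\delta.
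\end{equation*}
The right-hand side is convex in $(\xi,w)$, so an average of two solutions is a supersolution. Inequality~\eqref{eq:super} is the integrated, multiplicative form of this idea. To conclude along that route, one needs the Kamke--M\"uller comparison theorem for nonlinear cooperative systems (see~\cite{Smith1995}), carried across the switching times. That theorem has a proof of its own, usually by perturbing the vector field to make the inequalities strict and then passing to the limit. In the integral form, the term $a>0$ already gives strictness, and the comparison reduces to the identity in~\eqref{eq:compare}.

Finally, our proof uses Assumption~\ref{asm:J} only through~\eqref{eq:J}. The integral measure $J(u)=\int_0^T\rho(t)^\top u(t)\,dt$ with $\rho\in\mathcal X$, which is approached through Riemann sums in~\cite{Ogura2018}, satisfies~\eqref{eq:J} directly by~\eqref{eq:holder}. The conclusions of Theorem~\ref{thm:main} therefore hold for it whether or not those sums converge.

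\section{CONCLUSIONS}

We have given a short proof of the convex feasibility certificate of Ogura and Harada for SIS epidemics on temporal networks, under their assumptions on the initial condition, the costs, and the performance measure. Once the dynamics are written in integral form, a single comparison with a geometric mean gives both the bound on the infection probabilities and the log-convexity of that bound.

\end{document}
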